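# Estimating Deeply Nested Expectations: A Square-Root Law for the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of queries needed to estimate a vector-valued expectation nested $T$ times, with a nonlinear map between consecutive conditional expectations. Existing general-purpose estimators have cost exponential in $T$. For maps that are nonexpansive in the Euclidean norm, we show that the dimension-free complexity at accuracy $\varepsilon$ is $\exp(\widetilde\Theta(\sqrt{T\log(1/\varepsilon)}))$, where the tilde hides powers of $\log T$. The algorithm solves the recursion along whole sample paths and corrects it in about $\sqrt{T\log(1/\varepsilon)}$ rounds. The lower bound applies to every adaptive algorithm and holds in dimension polynomial in $T/\varepsilon$. For $\gamma$-contractions of arbitrary depth, it follows that the optimal exponent of $1/\varepsilon$ is $(1-\gamma)^{-1/2}$, up to a logarithmic factor.

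## 1 Introduction

### 1.1 Motivation

Many quantities in machine learning are defined by alternating conditional expectations with nonlinear maps. Examples include nested inference (Rainforth et al., 2018), conditional stochastic optimization (Hu et al., 2020) and optimal stopping. The embedding of a node in a graph neural network is another: each layer averages over neighbors and applies a nonlinearity (Hamilton et al., 2017).

The direct estimator replaces every expectation by a sample mean. With $T$ levels of nesting, it builds a tree of size exponential in $T$, an effect known in graph learning as *neighbor explosion*. Multilevel Monte Carlo brings the dependence on accuracy close to $\varepsilon^{-2}$ at each fixed depth (Syed and Wang, 2023), but its constant remains exponential in $T$.

Such growth is to be expected when the maps amplify errors. These estimators, however, branch at every level even when all maps are 1-Lipschitz. We know of no lower bound that forces them to do so, which leaves the question:

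> *How fast **must** the cost of a nested expectation grow with its depth?*

### 1.2 Contributions

We answer this for Euclidean nonexpansive maps, up to logarithmic factors in the exponent.

1. We give an estimator that uses $\exp(\widetilde O(\sqrt{T\log(1/\varepsilon)}))$ queries, whatever the dimension and state space. It needs no smoothness, convexity or monotonicity.
2. We prove that every algorithm needs $\exp(\Omega(\sqrt{T\log(1/\varepsilon)}))$ queries in dimension $O(T^5/\varepsilon^2)$. This rules out a cost polynomial in depth and dimension, even at constant accuracy.
3. We show that in sufficiently large dimension the same lower bound holds when all the nonlinear maps are known.
4. For $\gamma$-contractions, we show that the optimal exponent of $1/\varepsilon$ is $\widetilde\Theta((1-\gamma)^{-1/2})$.

**Remark 1 (Scope).** Our lower bounds use a dimension that grows with $T$. They make no claim about scalar recursions such as optimal stopping.

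### 1.3 Organization of the paper

Section 2 defines the problem and Section 3 describes the estimator. Section 4 states the main bounds and outlines their proofs. Section 5 treats known maps, and Section 6 lists the remaining questions. Full proofs are in the Appendix.

### 1.4 Related work

**Nested and multilevel Monte Carlo.** Rainforth et al. (2018) analyze nested sample means at arbitrary depth. Zhou et al. (2021) and Syed and Wang (2023) apply multilevel methods at each level. Our variance reduction is the telescoping construction of Giles (2008), in the recursive form used by multilevel Picard schemes (Giles et al., 2019). For Bellman equations, such schemes are polynomial in $1/\varepsilon$ (Beck et al., 2025). They branch at each fixed-point iteration, so their exponent is at least of order $1/(1-\gamma)$.

**Pathwise methods.** Martingale corrections along a sample path appear in Rogers (2002) and Bender et al. (2018). Chen and Goldberg (2026) solve optimal stopping in time polynomial in $T$ for fixed $\varepsilon$. Cetin et al. (2025) and Zhang and Jaillet (2025) evaluate first-order methods lazily on a scenario tree, so that the iteration count controls the nesting. We use the same principle, although our problem has no convex objective.

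**Operator splitting.** Our idealized iteration is Peaceman–Rachford splitting (Lions and Mercier, 1979). It separates pathwise constraints from adaptedness, as progressive hedging does (Rockafellar and Wets, 1991). Square-root dependence on conditioning is known for such methods (Giselsson and Boyd, 2017).

**Graph neural networks.** Sato et al. (2022) approximate an embedding at a cost independent of graph size and exponential in depth. Chen et al. (2018) reduce variance by storing past activations throughout the graph. We assume no such preprocessing.

**Lower bounds.** The planning lower bound of Kearns et al. (2002) relies on branching over actions, which our problem lacks. We use the hidden-direction technique from optimization (Woodworth and Srebro, 2016; Carmon et al., 2020) and recursive secret sharing (Benaloh and Leichter, 1988). The main nonlinearity in our first hard instance is the pairwise sort used as an activation by Anil et al. (2019).

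## 2 Statistical setting

**Nested expectations.** Let $X_0=x_0,X_1,\dots,X_T$ be a Markov chain on standard Borel spaces. A state may contain the entire history. Given measurable maps $f_t$ with values in $\mathbb R^d$, set $v_T(x)=f_T(x)$ and, for $t<T$,

$$
\mu_t(x)=\mathbb E[v_{t+1}(X_{t+1})\mid X_t=x],\qquad v_t(x)=f_t(x,\mu_t(x)). \tag{1}
$$

The target is $v_0:=v_0(x_0)$. Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural unless indicated.

**Assumption 1.** For all $t,x,z,z'$,

$$
\|f_t(x,z)-f_t(x,z')\|\le\|z-z'\|,\qquad \|v_t(x)\|\le1 .
$$

When the chain is a random walk on a graph, (1) is a network with mean aggregation and 1-Lipschitz layers. Self-loops are allowed. Taking $f_t(x,\cdot)$ to be a projection onto a convex set gives a reflected backward equation.

**Query model.** A query either samples $X_{t+1}$ given $X_t=x$, or evaluates one map at one point. Let $N(T,\varepsilon)$ be the least number of queries with which, in every dimension, some randomized algorithm achieves

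$$
\mathbb P(\|\hat v-v_0\|\le\varepsilon)\ge 2/3
$$

on all instances satisfying Assumption 1. Our algorithm queries only states it has already generated. Our lower bounds allow queries at any state.

## 3 Method: Sweep and Reflect

### 3.1 From a tree to a single path

Fix $\theta\in(0,1/4]$, a sample path and correction vectors $b_0,\dots,b_{T-1}$. A *sweep* starts from $\xi_T=f_T(X_T)$ and computes, backward in time,

$$
z_t=(1-\theta)\xi_{t+1}+\theta b_t,\qquad \xi_t=f_t(X_t,z_t),\qquad a_t=2z_t-b_t. \tag{2}
$$

Write $v_t$ and $\mu_t$ for their values along the path. Put $\kappa=(1-\theta)/\theta$ and

$$
b_t^\star=\mu_t-\kappa(v_{t+1}-\mu_t),\qquad a_t^\star=\mu_t+\kappa(v_{t+1}-\mu_t). \tag{3}
$$

By backward induction, a sweep with input $b^\star$ has $z_t=\mu_t$, $\xi_t=v_t$ and $a_t=a_t^\star$. With the right corrections, one path therefore gives the exact answer.

Let $\mathbb E_t=\mathbb E[\,\cdot\mid X_t]$. The vectors in (3) satisfy $b_t^\star=(2\mathbb E_t-\mathrm{Id})a_t^\star$. We find them by alternating a sweep with the *reflection* $b_t\leftarrow(2\mathbb E_t-\mathrm{Id})a_t$.

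### 3.2 Sampling the reflection

We estimate $\mathbb E_ta_t$ by running earlier rounds on fresh continuations from $X_t$. Let $n=\lceil24/\theta\rceil$.

> **Algorithm 1: $\mathrm{Path}(s,x,k)$**
>
> 1. Sample $X_s=x,X_{s+1},\dots,X_T$ and evaluate $f_T(X_T)$. Set $b_t^0=a_t^{-1}=0$.
> 2. For $j=0,\dots,k$:
>    - If $j\ge1$, then for each $t=s,\dots,T-1$, use independent recursive calls to compute
>    $$\hat\mu_t^{\,j}=\sum_{i=0}^{j-1}\frac1{n^{j-i}}\sum_{l=1}^{n^{j-i}}\mathrm{Path}(t,X_t,i),\qquad b_t^j=2\hat\mu_t^{\,j}-a_t^{j-1}.$$
>    - Run the sweep (2) down to time $s$ with input $b^j$, obtaining $\xi^j$ and $a^j$.
> 3. Return $a_s^k-a_s^{k-1}$.

The estimate $\hat v$ is the vector $\xi_0^k$ computed in the top-level call $\mathrm{Path}(0,x_0,k)$.

## 4 Theoretical bounds

### 4.1 Query complexity

**Theorem 1 (Upper bound).** *Under Assumption 1, for every $\theta\in(0,1/4]$ and $k\ge0$, Algorithm 1 satisfies*

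$$
\mathbb E\|\hat v-v_0\|^2\le\frac{1}{2\theta^{3}}\,e^{2\theta^2T-\theta k}
$$

*and makes at most $\frac2\theta(8/\theta)^{2k}e^{\theta T}$ queries, with $O(d)$ arithmetic operations per query. Consequently, for $e^{-T}\le\varepsilon\le 1/e$ and $\ell=\log(T/\varepsilon)$,*

$$
\log N(T,\varepsilon)\le C\sqrt{T\ell}\,\log(2+T/\ell),
$$

*where $C$ is an absolute constant.*

**Theorem 2 (Lower bound).** *Let $T\ge20$ and $e^{-T}\le\varepsilon\le e^{-6}$. Then*

$$
N(T,\varepsilon)\ge2^h,\qquad h=\Big\lfloor\tfrac1{10}\sqrt{(T-1)\log(1/\varepsilon)}\Big\rfloor. \tag{4}
$$

*This holds even if the chain consists of fair coin flips, $v_0$ has only one nonzero coordinate, and $d=O(T^5/\varepsilon^2)$.*

The two bounds on $\log N$ differ by a factor $O(\log T)$ when $\varepsilon\le1/T$, and by $O(\log^{3/2}T)$ throughout their common range.

Now let $N_\gamma(\varepsilon)$ be the query complexity, maximized over all depths, when the maps are also $\gamma$-Lipschitz in $z$.

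**Corollary 1 (Contractions).** *There are absolute constants $c,C>0$ such that, for every $\gamma\in[1/2,1)$ and all sufficiently small $\varepsilon$,*

$$
\frac{c}{\sqrt{1-\gamma}}\le\frac{\log N_\gamma(\varepsilon)}{\log(1/\varepsilon)}\le\frac{C}{\sqrt{1-\gamma}}\log\frac2{1-\gamma}.
$$

**Remark 2 (Lipschitz constant one is the threshold).** For any fixed Lipschitz constant $\lambda>1$, constant accuracy requires $2^{\Omega(T)}$ queries. To see this, use the instance of Theorem 2 on the inner half of the levels, with $\varepsilon=\min(\lambda,e)^{-T/2}$. Let each remaining level multiply by $\lambda$ and clip to $[-1,1]$.

### 4.2 Proof Sketch

**Energy identity.** In a time-weighted norm, a sweep multiplies the squared error by at most $1-2\theta$, and an exact reflection preserves it. The weights grow by only $1+O(\theta^2)$ per time step. We thus gain at first order in $\theta$ in each round and lose at second order at each level. Balancing the two gives about $\sqrt{T\ell}$ rounds.

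**Sampling.** Because the estimator telescopes, its variance shrinks with the error. Each round then multiplies the cost by only $O(\theta^{-2})$.

**Sorting against averaging.** The hard instance places amplitudes on a line of slots. At each level, a coin decides whether adjacent slots are swapped, and the next map sorts each pair. Along one path, no amplitude ever advances to the right. The true recursion averages before sorting, so it follows the heat equation and carries a signal of size $e^{-O(h^2/T)}$ a distance $h$.

**Counting queries.** We hide each slot so that an algorithm can advance by one slot only by combining information from both children of some node. Reaching slot $h$ then takes $2^h$ queries.

## 5 Known maps

Theorem 2 charges for evaluations of the maps. In graph learning the layers are usually known, and only the input features must be read. The same bound holds in that model if the dimension is unrestricted.

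**Theorem 3.** *Let $T,\varepsilon,h$ be as in Theorem 2. There are a finite dimension and fixed maps $f_0,\dots,f_{T-1}$ on the coin-flip chain with the following property. Any algorithm that is $\varepsilon$-accurate with probability $2/3$ for every $f_T$ consistent with Assumption 1 needs at least $2^h$ evaluations of $f_T$.*

## 6 Discussion and conclusion

For nonexpansive nested expectations, the logarithm of the dimension-free cost grows like the square root of the depth. The result is asymptotic, and the constants in Algorithm 1 are too large for practical use.

Three questions remain. The first is the logarithmic gap between Theorems 1 and 2. The second is whether Theorem 3 holds in polynomial dimension, since our construction uses a doubly exponential one. The third is the rate for other norms, where the reflection need not be an isometry.

# Appendix

## A Upper bound: Proof of Theorem 1

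Set

$$
q=1-\theta,\qquad \beta=\frac{(1-\theta)^2}{1-2\theta}\in[1+\theta^2,\,1+2\theta^2].
$$

For a random sequence $y=(y_t)_{t<T}$, define $\|y\|_\beta^2=\sum_{t<T}\beta^t\,\mathbb E\|y_t\|^2$. All variables below belong to the top-level call. They are bounded, because $\|f_t(x,z)\|\le2+\|z\|$. Write $\mathcal E_j=\|b^j-b^\star\|_\beta^2$.

### A.1 Preliminary Lemmas

**Lemma 1 (Sweep).** *For every $j\ge0$,*

$$
\mathbb E\|\xi_0^j-v_0\|^2+\frac{\theta}{2(1-2\theta)}\|a^j-a^\star\|_\beta^2\le\frac\theta2\,\mathcal E_j .
$$

*Proof.* Let bars denote differences between the sweeps with inputs $b^j$ and $b^\star$ on the same path. By (2),

$$
\bar z_t=(1-\theta)\bar\xi_{t+1}+\theta\bar b_t,\qquad \bar a_t=2(1-\theta)\bar\xi_{t+1}-(1-2\theta)\bar b_t .
$$

Expanding the squares gives

$$
\|\bar z_t\|^2+\frac{\theta}{2(1-2\theta)}\|\bar a_t\|^2=\beta\|\bar\xi_{t+1}\|^2+\frac\theta2\|\bar b_t\|^2,
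$$

since the cross terms $\pm2\theta(1-\theta)\langle\bar\xi_{t+1},\bar b_t\rangle$ cancel. Assumption 1 gives $\|\bar\xi_t\|\le\|\bar z_t\|$. Multiply by $\beta^t$ and sum over $t<T$. The terms in $\bar\xi$ telescope, with $\bar\xi_T=0$. Taking expectations finishes the proof. ∎

**Lemma 2 (Sampled reflection).** *For every $j\ge1$,*

$$
\mathcal E_j\le\|a^{j-1}-a^\star\|_\beta^2+4\sum_{i=0}^{j-1}n^{i-j}\|a^i-a^{i-1}\|_\beta^2 .
$$

*Proof.* Variables with time index at least $t$ depend only on $X_t,\dots,X_T$ and on calls launched from those states. The rules that compute them do not depend on the starting time or on the total number of rounds. By the Markov property, the output of $\mathrm{Path}(t,X_t,i)$ therefore has the conditional law of $a_t^i-a_t^{i-1}$ given $X_t$.

Condition on the path and on all rounds before $j$. The means telescope, so

$$
\zeta_t:=\hat\mu_t^{\,j}-\mathbb E_ta_t^{j-1}
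$$

has conditional mean zero. The calls are conditionally independent, hence

$$
\mathbb E\|\zeta_t\|^2\le\sum_{i=0}^{j-1}n^{i-j}\,\mathbb E\|a_t^i-a_t^{i-1}\|^2 .
$$

Moreover,

$$
b_t^j-b_t^\star=(2\mathbb E_t-\mathrm{Id})(a_t^{j-1}-a_t^\star)+2\zeta_t .
$$

The first term is fixed by the conditioning, so the two terms are orthogonal in $L^2$. Since $\mathbb E_t$ is an orthogonal projection, $2\mathbb E_t-\mathrm{Id}$ is an isometry of $L^2$. Summing with weights $\beta^t$ proves the claim. ∎

### A.2 Proof of Theorem 1

**Error.** By (3) and orthogonality,

$$
\mathbb E\|a_t^\star\|^2=\mathbb E\|b_t^\star\|^2=\mathbb E\|\mu_t\|^2+\kappa^2\,\mathbb E\|v_{t+1}-\mu_t\|^2\le\kappa^2\,\mathbb E\|v_{t+1}\|^2\le\theta^{-2}.
$$

Therefore

$$
\|a^\star\|_\beta^2=\mathcal E_0\le\frac{\theta^{-2}\beta^T}{\beta-1}\le\theta^{-4}e^{2\theta^2T}.
$$

We show by induction that $\mathcal E_j\le\mathcal E_0q^j$. Suppose this holds for all indices below $j$. Then $\|a^i-a^\star\|_\beta^2\le\mathcal E_0q^i$ for $0\le i<j$ by Lemma 1. The same bound holds for $i=-1$, because $a^{-1}=0$. Hence $\|a^i-a^{i-1}\|_\beta^2\le4\mathcal E_0q^{i-1}$, and Lemmas 1 and 2 give

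$$
\mathcal E_j\le\mathcal E_0q^{j-1}\Big(1-2\theta+16\sum_{l\ge1}(nq)^{-l}\Big)\le\mathcal E_0q^j .
$$

The last step uses $nq-1\ge18/\theta-1\ge16/\theta$. Lemma 1 now yields $\mathbb E\|\hat v-v_0\|^2\le\frac\theta2\mathcal E_0q^k$, which gives the stated bound.

**Cost.** Let $Q_k(r)$ be the number of queries made by $\mathrm{Path}(T-r,x,k)$. Then $Q_0(r)=2r+1$ and

$$
Q_k(r)=Q_{k-1}(r)+r+\sum_{m=1}^r\sum_{i=0}^{k-1}n^{k-i}Q_i(m).
$$

Put $K=64/\theta^2$. We claim that $Q_k(r)\le\frac2\theta K^k(1+\theta)^r$. The case $k=0$ follows from $(1+\theta)^r\ge1+\theta r$. For the inductive step, divide the recursion by $\frac2\theta(1+\theta)^r$. Since $n\le25/\theta$ and $K\ge2n$, the result is at most

$$
K^{k-1}+\frac12+\frac{1+\theta}{\theta}\cdot2nK^{k-1}\le K^{k-1}\Big(\frac32+\frac{62.5}{\theta^2}\Big)\le K^k .
$$

Each vector operation can be charged to a query, with $O(1)$ operations per query.

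**Choice of parameters.** We have $1\le\ell\le2T$. Take $\theta=\frac14\sqrt{\ell/(2T)}$ and $k=\lceil9\ell/\theta\rceil$. Using $\theta^{-1}\le6\sqrt T$ and $T^{3/2}\varepsilon^{-2}\le e^{2\ell}$,

$$
\varepsilon^{-2}\,\mathbb E\|\hat v-v_0\|^2\le108\,e^{2\ell+\ell/16-9\ell}<1/3 .
$$

Markov's inequality gives the success probability. The logarithm of the cost is at most

$$
\log(2/\theta)+2k\log(8/\theta)+\theta T=O\big(\sqrt{T\ell}\,\log(2+T/\ell)\big).\qquad∎
$$

## B Preliminaries for the lower bounds

Fix $T,\varepsilon,h$ as in Theorem 2. The states at time $t$ are the strings $x\in\{0,1\}^t$, viewed as nodes of a binary tree. The chain moves from $x$ to $x\omega$, where $\omega$ is a fair bit.

The *slots* are $I=\{-2T,\dots,2T\}$. At time $t$, pair $i$ with $i+1$ whenever both lie in $I$ and $i\equiv t\pmod2$. Let $\pi_t$ swap the two slots of each pair and fix the remaining end slot. It acts on vectors by permuting coordinates, and $\pi_t^0$ is the identity.

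Put $A_t=(\mathrm{Id}+\pi_t)/2$ and

$$
y_i^T=(4h)^{-1/2}\,\mathbf 1\{-4h<i\le0\},\qquad y^t=A_ty^{t+1}.
$$

Each $y^t$ is nonnegative and has norm at most one. For $t<T$, it is constant on each pair of time $t$. Write $y_{>h}$ for the restriction of $y$ to the slots above $h$.

**Lemma 3 (Diffusion).** *We have $\|y^0_{>h}\|\ge3\varepsilon$.*

*Proof.* Let $m=T-1$ and $L=\log(1/\varepsilon)$. Since $mL\ge100$ and $L\le2m$,

$$
\max\{1,\sqrt{mL}/20\}\le h\le m/5 .
$$

The support grows by at most one slot on each side per step, so it never reaches the ends of $I$.

For $e\equiv t\pmod 2$, let $P_e^t$ be the common value of $y^t$ on $\{e,e+1\}$. For $t\le T-2$ we have $P_e^t=(P_{e-1}^{t+1}+P_{e+1}^{t+1})/2$. Thus $P_e^0=\mathbb E\,P^{T-1}_{e-W}$, where $W$ is a sum of $m$ independent uniform signs.

A slot $j\in(h,2h]$ lies in a pair with $h\le e\le2h$. If $2h<W<5h$, then both $e-W$ and $e-W+1$ lie in $(-4h,0]$. Hence

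$$
y_j^0\ge(4h)^{-1/2}\,\mathbb P(2h<W<5h).
$$

The interval $(2h,5h)$ contains at least $h$ integers with the parity of $m$. By Fact 2,

$$
\|y^0_{>h}\|\ge\frac12\cdot\frac{h}{\sqrt{2m}}\,e^{-25h^2/m}\ge\frac{\sqrt L}{40\sqrt2}\,e^{-L/4}\ge3e^{-L},
$$

where the last inequality holds for $L\ge6$. ∎

For a set $S$ of nodes, let $n_S(x)$ count its members in the subtree rooted at $x$, including $x$. Put $\rho_S(x)=\lfloor\log_2n_S(x)\rfloor$, with value $-\infty$ if $n_S(x)=0$.

At a node $x$ of depth $t<T$, call slot $j$ *exposed by $S$* if

$$
\pi_t^\omega(j)\le\rho_S(x\omega)\quad\text{for some }\omega\in\{0,1\}.
$$

Enlarging $S$ can only expose more slots.

**Lemma 4 (Exposure).** *Let $\{i,i+1\}$ be a pair at $x$. If at least one of its slots is exposed, then $i\le\rho_S(x)$. If both are exposed, then $i+1\le\rho_S(x)$. An exposed unpaired slot $i$ satisfies $i\le\rho_S(x)$.*

*Proof.* The first and last claims follow from $\rho_S(x\omega)\le\rho_S(x)$.

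Suppose both slots are exposed. If some child has $\rho_S\ge i+1$, we are done. Otherwise, slot $i$ is exposed through child $x0$ and slot $i+1$ through child $x1$. Both children then have $n_S\ge2^i$, so $n_S(x)\ge2^{i+1}$. ∎

## C Hidden directions: Proof of Theorem 2

**The instance.** Set

$$
\tau=\frac{\varepsilon}{T\sqrt{|I|}},\qquad D=\big\lceil2\tau^{-2}\log(10|I|2^h)\big\rceil,\qquad d=|I|D=O(T^5/\varepsilon^2).
$$

Split $\mathbb R^d$ into blocks of dimension $D$, one for each slot. For every internal node $x$ and slot $i$, independently draw a unit vector $u_{x,i}$ supported on block $i$, with uniform entries $\pm D^{-1/2}$. The map $U_xy=\sum_iy_iu_{x,i}$ is an isometric embedding of $\mathbb R^I$.

Let $\Pi$ be the projection onto the unit ball. Define, coordinatewise,

$$
R_x(z)=(U_x^\top\Pi z-\tau)_+ .
$$

Let $\mathrm{sort}_t$ put the larger entry of each pair $\{i,i+1\}$ in slot $i$ and the smaller in slot $i+1$. Draw an independent uniform sign $\sigma$ and set

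$$
\begin{aligned}
f_T(x\omega)&=U_x\,\pi_{T-1}^\omega\,y^T,\\
f_t(x\omega,z)&=U_x\,\pi_{t-1}^\omega\,\mathrm{sort}_t\big(R_{x\omega}(z)\big),\qquad 1\le t<T,\\
f_0(x_0,z)&=\sigma\,\big\|R_{x_0}(z)_{>h}\big\|\,(1,0,\dots,0).
\end{aligned}
$$

Sorting a pair preserves its sum and replaces its difference by the absolute value, so it is nonexpansive. All the other operations are nonexpansive as well, and every output has norm at most one. Assumption 1 therefore holds.

**Its value.** Define $\tilde y^T=y^T$ and $\tilde y^t=(A_t\tilde y^{t+1}-\tau)_+$. For $t<T$, the vector $\tilde y^t$ is constant on the pairs of time $t$, so $\mathrm{sort}_t$ fixes it. Backward induction gives

$$
\mu_t(x)=U_xA_t\tilde y^{t+1},\qquad R_x(\mu_t(x))=\tilde y^t .
$$

Thresholding moves a nonnegative vector by at most $\tau\sqrt{|I|}$, and $A_t$ is nonexpansive. Hence $\|\tilde y^0-y^0\|\le\varepsilon$, and Lemma 3 gives $\|v_0\|\ge2\varepsilon$. The value $v_0$ depends only on $\sigma$, and no output is $\varepsilon$-accurate for both signs.

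**A censored oracle.** Consider an algorithm that makes fewer than $2^h$ queries. It can simulate the known chain itself, so we may assume that all its queries are evaluations. Fix its internal randomness.

When it queries a node $x$, let $S$ be the set of nodes queried so far, including $x$. The *censored oracle* answers like the true one, except that it first sets the unexposed coordinates of $R_x(z)$ to zero. We check that each of its answers depends only on the query and on directions of exposed slots.

- At an internal node other than the root, the censored vector uses only exposed directions at $x$. By Lemma 4, sorting it gives a vector supported on $\{i\le\rho_S(x)\}$. The directions then used at the parent are exposed by definition.
- At a leaf, the same holds because $y^T$ is supported on $\{i\le0\}$ and $\rho_S(x)=0$.
- At the root, $|S|<2^h$ implies that both children have $\rho_S<h$. No slot above $h$ is exposed, so the answer is zero.

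In particular, the censored run is independent of $\sigma$ and succeeds with probability at most $1/2$.

**Removing the censoring.** In the censored run, each direction can be drawn at the moment its slot becomes exposed. Thus, when a query $(x,z)$ is made, the unexposed directions at $x$ are still uniform given the past.

The true answer can differ from the censored one only if one of those directions satisfies $\langle u_{x,i},\Pi z\rangle>\tau$. By Fact 1 and a union bound, this happens at some point of the censored run with probability at most

$$
2^h|I|\,e^{-D\tau^2/2}\le1/10 .
$$

Outside that event the two runs coincide. The algorithm's success probability, averaged over instances, is therefore at most $3/5<2/3$. ∎

## D Known maps: Proof of Theorem 3

**Labels.** Let $G_0=\mathbb Z_2$ and $G_{t+1}=G_t\times G_t$. Every node $x$ of depth $t$ receives labels $p_x\in G_t^I$. At the root, set $p_{x_0,i}=\sigma\mathbf 1\{i>h\}$, where $\sigma\in\{0,1\}$ is the secret.

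Given $p_x$ at an internal node, draw an independent uniform $g\in G_t$ for each pair $\{i,i+1\}$ and define

$$
s_{x,i}=(p_{x,i},\,g),\qquad s_{x,i+1}=(p_{x,i},\,g+p_{x,i+1}).
$$

For the unpaired slot, set $s_{x,i}=(p_{x,i},0)$. The children receive $p_{x\omega}=\pi_t^\omega s_x$.

Call $s\in G_{t+1}^I$ *valid* if the first components agree within each pair. For valid $s$, define $\mathrm{dec}_t(s)\in G_t^I$ as follows. In each pair, slot $i$ gets the common first component, and slot $i+1$ gets the difference of the second components. The unpaired slot gets its first component. Then $\mathrm{dec}_t(s_x)=p_x$.

**The maps.** Take an orthonormal basis $\mathbf e_{i,g}$ indexed by $I\times\bigsqcup_{t\le T}G_t$. Write $[y,p]=\sum_iy_i\mathbf e_{i,p_i}$, so that

$$
\|[y,p]-[y,p']\|^2=2\sum_iy_i^2\,\mathbf 1\{p_i\ne p_i'\}.
$$

Suppose two valid vectors differ in exactly one slot of a pair. Their first components on that pair agree, so their decodings differ in at most one of its slots. Decoding therefore never increases the number of disagreements within a pair.

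Since $y^t$ is constant on pairs, the map

$$
[y^t,s]\longmapsto[y^t,\mathrm{dec}_t(s)],\qquad s\text{ valid},
$$

is well defined and nonexpansive. Extend it to a nonexpansive map $F_t$ of the whole space by Fact 3. Let $\pi_t$ act on the first index of the basis, and set

$$
f_0=F_0,\qquad f_t(x\omega,\cdot)=\pi_{t-1}^\omega F_t,\qquad f_T(x\omega)=\pi_{T-1}^\omega[y^T,p_{x\omega}].
$$

Only $f_T$ depends on the labels. Backward induction gives

$$
v_{t+1}(x\omega)=\pi_t^\omega[y^{t+1},p_{x\omega}]=[\pi_t^\omega y^{t+1},s_x],\qquad \mu_t(x)=[y^t,s_x].
$$

Thus Assumption 1 holds and $v_0=[y^0,p_{x_0}]$. By Lemma 3, the values for $\sigma=0$ and $\sigma=1$ are at distance at least $3\sqrt2\,\varepsilon>2\varepsilon$.

**Secrecy.** Fix a set $S$ of leaves. We claim that, given $p_x$, the joint law of the values at the leaves of $S$ below $x$ depends only on $(p_{x,i})_{i\le\rho_S(x)}$.

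At a leaf, this follows from the support of $y^T$. At an internal node, the two subtrees are independent given $s_x$. By induction, their laws depend only on the labels $s_{x,j}$ in exposed slots. Different pairs use independent randomness, so we can treat them separately.

- If exactly one slot of $\{i,i+1\}$ is exposed, its label consists of $p_{x,i}$ and a uniform group element.
- If both slots are exposed, the law of their labels depends only on $p_{x,i}$ and $p_{x,i+1}$.
- An exposed unpaired slot $i$ reveals only $p_{x,i}$.

In every case, Lemma 4 shows that the indices involved are at most $\rho_S(x)$. This proves the claim.

At the root, it follows that any set of fewer than $2^h$ leaf values has a law independent of $\sigma$. For a deterministic adaptive algorithm, the probability of a transcript is the probability that a particular such set takes particular values. The transcript is therefore independent of $\sigma$ as well. Averaging over internal randomness, any algorithm with fewer than $2^h$ evaluations succeeds with probability at most $1/2$ when $\sigma$ is uniform. ∎

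## E Proof of Corollary 1

Let $L=\log(1/\varepsilon)$ be sufficiently large in terms of $\gamma$.

**Upper bound.** Put $T'=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$. If the depth exceeds $T'$, replace $v_{T'}$ by zero. This changes $v_0$ by at most $\gamma^{T'}\le\varepsilon/2$ and leaves all values bounded by two.

Rescale by $1/2$ and apply Theorem 1 with $\theta=\sqrt{1-\gamma}/4$ and accuracy $\varepsilon/4$. Since $\theta^2T'=O(L)$, it suffices to take $k=O(L/\theta)$. Also $\theta T'=O(L/\theta)$. The logarithm of the cost is therefore $O(L\theta^{-1}\log(8/\theta))$.

**Lower bound.** Take the instances of Theorem 2 with depth $T=\lfloor L/(4(1-\gamma))\rfloor$ and accuracy $\varepsilon^{1/4}$. Its hypotheses hold for large $L$, because $T\ge\lfloor L/2\rfloor$. Keep $f_T$ and, for $t<T$, define

$$
\tilde f_t(x,z)=\gamma^{T-t}f_t\big(x,\gamma^{-(T-t-1)}z\big).
$$

These maps are $\gamma$-Lipschitz, and their values are $\tilde v_t=\gamma^{T-t}v_t$. Since $\gamma^{-T}\le e^{2(1-\gamma)T}\le e^{L/2}$, an $\varepsilon$-estimate of $\tilde v_0$ gives an $\varepsilon^{1/4}$-estimate of $v_0$. Theorem 2 yields

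$$
\log N_\gamma(\varepsilon)=\Omega(\sqrt{TL})=\Omega\big(L/\sqrt{1-\gamma}\big).\qquad∎
$$

## F Technical Lemmas

**Fact 1 (Hoeffding, 1963).** If $u$ is uniform on $\{\pm D^{-1/2}\}^D$, $\|z\|\le1$ and $\tau>0$, then $\mathbb P(\langle u,z\rangle>\tau)\le e^{-D\tau^2/2}$.

**Fact 2 (Binomial lower bound).** Let $W$ be a sum of $m$ independent uniform signs. If $|w|<m$ and $w\equiv m\pmod2$, then

$$
\mathbb P(W=w)\ge(2m)^{-1/2}e^{-w^2/m}.
$$

This follows from $\binom m{mp}\ge(8mp(1-p))^{-1/2}e^{mH(p)}$ (Cover and Thomas, 2006, Lemma 17.5.1) and $\log2-H(p)\le(2p-1)^2$, where $H$ is the binary entropy in nats.

**Fact 3 (Kirszbraun, 1934).** Every nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.
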